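# COMPUTING THE DENSITIES OF HIGH-DIMENSIONAL, NEARLY LINEAR MODELS IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

We construct a chained look ahead estimator that evaluates the marginal and stationary densities of a $k$-dimensional autoregression with Gaussian shocks, to $L_1$ accuracy $\varepsilon$, at a cost polynomial in $k$ and $1/\varepsilon$. The drift must be a stable linear map plus a term with Lipschitz constant at most $c/\log^2(k/\varepsilon)$, where $c$ depends on the persistence of the linear part. Smoothness, sparsity and log-concavity are not required, and the method extends to state space likelihoods. Assuming that local pseudorandom generators exist, we show that the problem becomes intractable at a suitable dimension-free Lipschitz constant, even when the drift is a contraction.

KEYWORDS: Markov processes, simulation, curse of dimensionality, stationary densities, computational complexity.

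## 1. INTRODUCTION

A MAIN ATTRACTION OF SIMULATION as a tool for studying dynamic models is that its rate of convergence does not depend on the number of state variables. For densities, this was established by Glynn and Henderson (2001) and, in a function space norm, by Stachurski and Martin (2008). A rate, however, says nothing about the constant in front of it. This paper asks when densities can be computed at a cost that grows only polynomially with the dimension.

Consider the leading example of Stachurski and Martin, in units that standardize the shocks:

$$X_{t+1}=\mu(X_t)+U_{t+1},\qquad X_0=0,\quad (U_t)_{t\ge1}\overset{\text{IID}}{\sim}N(0,\mathbb I_k).\tag{1}$$

Let $\psi_T$ be the density of $X_T$, let $\psi_\infty$ be the stationary density, and let $\phi$ be the standard normal density in any dimension. The *look ahead estimator* averages $\phi(y-\mu(x_i))$ over simulated states $x_1,\dots,x_n$. Although it is $\sqrt n$-consistent, it needs exponentially many draws even when $\mu(x)=x/2$. In that case, for any states and any probability weights $a_i$,

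$$\Big\|\sum_{i=1}^n a_i\,\phi(\cdot-\mu(x_i))-\psi_\infty\Big\|_1\ \ge\ 2-2\sqrt n\,(48/49)^{k/4}.\tag{2}$$

The reason is that, in high dimensions, almost none of the simulated states is a plausible predecessor of a typical $y$.[^1]

We study drifts of the form

$$\mu(x)=Ax+g(x),\qquad \sum_{j\ge0}\|A^j\|\le\kappa,\qquad \operatorname{Lip}(g)\le\eta,\qquad g(0)=0.\tag{3}$$

Here $\kappa$ measures persistence, $\operatorname{Lip}$ is the Euclidean Lipschitz constant, and the last condition puts the steady state at the origin. The function $g$ is a black box. It may have kinks, as policy functions with occasionally binding constraints do, and every coordinate may depend on every other.

Our main result is that, for each fixed $\kappa$, the densities can be computed in polynomial time when $\eta$ is at most a small multiple of $1/\log^2(k/\varepsilon)$. Linearization is far from adequate in this range. If $A=0$ and $g(x)=\eta\max\{x,0\}$ coordinatewise, its $L_1$ error tends to $2$ as soon as $\eta\sqrt k\to\infty$. In the same example the law of the past shocks given the current state is typically not log-concave. We also show, under a cryptographic assumption, that the problem is intractable when $\eta$ is a suitable constant. Subject to that assumption, the boundary of tractability in $\eta$ is thus located up to a factor of order $\log^2k$.

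To describe the estimator, write the variable of interest as

$$Y=F(\xi)+U,\qquad \xi\sim N(0,\mathbb I_d),\quad U\sim N(0,\mathbb I_k)\quad\text{independent},\tag{4}$$

and let $\psi$ be its density. For $Y=X_T$, the vector $\xi$ stacks the earlier shocks and $F(\xi)=\mu(X_{T-1})$. We regard $Y$ as the endpoint of the path $Y_t=tF(\xi)+W_t$, $0\le t\le1$, where $W$ is a Brownian motion. Given $Y_t=z$, the density of $\xi$ is

$$\rho_{t,z}(x)\propto\phi(x)\lambda_t(z,x),\qquad \lambda_t(z,x):=\exp\{\langle z,F(x)\rangle-t|F(x)|^2/2\}.\tag{5}$$

A short increment of the path carries little information about $\xi$. Its conditional density can therefore be estimated by looking ahead from draws of $\rho_{t,z}$, and the estimates can be multiplied together. A *Metropolis step* for $\rho$ proposes $x'\sim N(x,s^2\mathbb I_d)$ and accepts with probability $\min\{1,\rho(x')/\rho(x)\}$. The *chained look ahead estimator* (CLAE) at $y$ is generated by the algorithm

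> draw a standard Brownian motion $W$ at the times $j/m$;
> set $y_j\leftarrow (j/m)y+W_{j/m}-(j/m)W_1$ for $j=0,\dots,m$;
> draw $x_0\sim N(0,\mathbb I_d)$;
> **for** $j$ in $1$ to $m$ **do**
> &emsp;from $x_{j-1}$, take $n$ Metropolis steps for $\rho_{(j-1)/m,\,y_{j-1}}$, giving $x_j^1,\dots,x_j^n$;
> &emsp;set $w_j\leftarrow n^{-1}\sum_{i=1}^n\lambda_{1/m}(y_j-y_{j-1},x_j^i)$;
> &emsp;set $x_j\leftarrow x_j^i$, where $i$ is drawn with probability proportional to the $i$th summand;
> **end**
> **return** $\hat\psi(y):=\phi(y)\,w_1\cdots w_m$.

One call uses $mn+1$ evaluations of $F$ and no derivatives.

The construction has antecedents. Products of weights estimate normalizing constants in annealed importance sampling (Neal (2001)), and the use of every state of the chain follows Dau and Chopin (2022). Revealing an observation along a Brownian path is the stochastic localization of Eldan (2013). It was used for sampling by El Alaoui, Montanari, and Sellke (2022), and combined with Langevin steps by Xun, Gupta, and Price (2025).

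The closest polynomial guarantees rest on global or local log-concavity (Lovász and Vempala (2006), Nickl and Wang (2024), Xun, Gupta, and Price (2025)), or on weak Poincaré inequalities for particular random models (Huang et al. (2024), Davies et al. (2026)). Local particle filters require local interactions and control low-dimensional marginals (Rebeschini and van Handel (2015)). Later work on look ahead estimators holds the model fixed (Braun, Li, and Stachurski (2012), Azaïs, Henry, and Péchoux (2026)). We know of no earlier polynomial bound for the class (3) in the range treated here.

## 2. GLOBAL ERROR, LATENT SHOCK MODEL

We begin with (4). Throughout, $C$ and $c$ are positive universal constants that may change from line to line, unless stated otherwise. Holding the random numbers of the algorithm fixed makes $\hat\psi$ a function of $y$, and its expected $L_1$ error is $\int\mathbb E|\hat\psi(y)-\psi(y)|\,\mathrm dy$.

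The first result reduces this error to a question about a chain that is *already in equilibrium*. Draw $(\xi,Y_t)$ from the model and let $x^1,\dots,x^n$ be Metropolis steps for $\rho_{t,Y_t}$ started at $\xi$ itself. Set

$$\mathcal V(t):=\mathbb E\Big|\frac1n\sum_{i=1}^nF(x^i)-\mathbb E[F(\xi)\mid Y_t]\Big|^2.\tag{6}$$

THEOREM 1: *If $\mathbb E|F(\xi)|^4<\infty$, then $\mathbb E\hat\psi(y)=\psi(y)$ for almost every $y$, and*

$$\big(\mathbb E\|\hat\psi-\psi\|_1\big)^2\le\frac1m\sum_{j=0}^{m-1}\mathcal V(j/m)+\frac{\mathbb E|F(\xi)|^4}{2m}.\tag{7}$$

*Moreover, when the algorithm is run at $y=Y$, the total variation distance between the laws of $(x_m,Y)$ and $(\xi,Y)$ equals $\frac12\mathbb E\|\hat\psi-\psi\|_1$ or less.*

No mixing time or burn-in appears in (7). It is enough that time averages of the $k$ coordinates of $F$ converge, on average over the observation.

To bound $\mathcal V$, suppose that for some matrix $B$, some $L\ge1$ and some $\eta\ge0$,

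$$F(0)=0,\qquad\operatorname{Lip}(F)\le L,\qquad\|B\|\le L,\qquad\operatorname{Lip}(F-B)\le\eta.\tag{8}$$

The algorithm does not need to know $B$. Given $\varepsilon\in(0,1/2]$, put $\ell:=\log(L(d+k)/\varepsilon)$ and $r:=d+k+C_0\ell$, where $C_0$ is a sufficiently large universal constant, and take

$$s=\frac1{32Lr},\qquad m=\Big\lceil\frac{C_0L^4d^2}{\varepsilon^2}\Big\rceil,\qquad n=\Big\lceil\frac{C_0L^4kr^2\ell}{\varepsilon^2}\Big\rceil.\tag{9}$$

THEOREM 2: *Under (8) and (9), the CLAE satisfies*

$$\mathbb E\|\hat\psi-\psi\|_1\le\varepsilon+CL^3\sqrt k\,\exp\Big\{-\frac{c}{L^2\sqrt\eta}\Big\}.\tag{10}$$

The last term vanishes faster than any power of $\eta$, while the cost does not depend on $\eta$. The strength $L$ of the linear signal need not be small.

The proof, given in the Appendix, has three steps. The first is a Poincaré inequality for the law of $\xi$ given $Y$. Its constant is universal, but it holds only for functions that are polynomials of degree at most $c/(L^2\eta)$ in the noise $U$. The second step shows that conditional Langevin dynamics, applied to a function of $\xi$, relaxes before it can build up so high a degree in $U$. The third step transfers this conclusion to the Metropolis chain.

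## 3. GLOBAL ERROR, MARGINAL AND STATIONARY DISTRIBUTIONS

We now return to (1). Cost counts evaluations of $\mu$, random draws and elementary operations on real numbers, for one point $y$. The CLAE is tuned by (9) with $\varepsilon/4$ in place of $\varepsilon$.

THEOREM 3: *There is a universal $c>0$ with the following property. Let $\varepsilon\in(0,1/2]$, and let (3) hold with*

$$\eta\le\frac{c}{\kappa^6\log^2(\kappa k/\varepsilon)}.\tag{11}$$

*(i) For every $T\ge2$, the CLAE of $\psi_T$ has expected $L_1$ error at most $\varepsilon/2$, at a cost polynomial in $\kappa$, $k$, $T$ and $1/\varepsilon$.*

*(ii) There is a unique stationary density, and the estimator with $T=\lceil2\kappa\log(4\kappa^2\sqrt k/\varepsilon)\rceil$ satisfies $\mathbb E\|\hat\psi-\psi_\infty\|_1\le\varepsilon$.*

For fixed $\kappa$, part (ii) uses $O(k^5\varepsilon^{-4})$ evaluations of $\mu$, up to logarithmic factors. The exponents have not been optimized, and we make no claim about practical speed. The guarantee concerns typical points rather than all points: for $Y\sim\psi_\infty$, the relative error at $Y$ exceeds $\sqrt\varepsilon$ with probability at most $\sqrt\varepsilon$.

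The method also applies when the state is hidden. Suppose that we observe

$$O_t=HX_t+h(X_t)+V_t\in\mathbb R^p,\qquad\|H\|\le\kappa,\quad\operatorname{Lip}(h)\le\eta,\quad h(0)=0,\tag{12}$$

where the $V_t$ are standard normal and independent of each other and of $(U_t)$.

COROLLARY 1: *Let $\varepsilon\in(0,1/2]$, and let (3) and (12) hold with $\eta\le c\kappa^{-11}/\log^2(\kappa pT/\varepsilon)$. At a cost polynomial in $\kappa,k,p,T$ and $1/\varepsilon$, the CLAE gives an unbiased estimate of the joint density of $(O_1,\dots,O_T)$ with expected $L_1$ error at most $\varepsilon$. It also gives a draw of $(X_1,\dots,X_T)$ whose law is within $\varepsilon$ of the smoothing distribution in total variation, on average over data generated by the model.*

## 4. COMPUTATIONAL LIMITS

One might hope that contraction alone makes the stationary density easy to compute, since it makes the density easy to sample. We show that this fails under the following unproved assumption.

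ASSUMPTION G: *There are a constant $\nu$ and maps $\Gamma_N:\{-1,1\}^N\to\{-1,1\}^{2N}$ such that each output reads between one and $\nu$ inputs, and each input is read by at most $\nu$ outputs. No family of polynomial size randomized circuits distinguishes $\Gamma_N(\text{uniform})$ from a uniform string with advantage at least $1/2$ for all large $N$.*

Generators of this kind are studied by Applebaum, Ishai, and Kushilevitz (2008, 2009). In this section, algorithms receive an explicit formula for $\mu$ and work with polynomially many digits.

THEOREM 4: *Under Assumption G, no randomized polynomial time algorithm evaluates $\psi_\infty$ with expected $L_1$ error at most $1/20$ for all uniquely ergodic models in either of the following classes.*

*(i) Models satisfying (3) with any fixed $\kappa\ge1$ and $\eta=C_\nu/\kappa$, where $C_\nu$ depends only on $\nu$.*

*(ii) Models satisfying (3) with any fixed $\eta\in(0,1)$, in which $\|A\|$ and $\operatorname{Lip}(\mu)$ are at most $a$, for a suitable $a=a(\eta)<1$.*

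The hard models reach their stationary law exactly in a number of periods that does not depend on the dimension, so slow mixing plays no role.[^2] Our results leave open whether, for fixed $\kappa$, a sufficiently small constant can replace the right side of (11).

## APPENDIX

### *Proof of Theorem 1*

We use two standard identities. Let $Z$ have a finite fourth moment, let $Z_t=tZ+W_t$ with $W$ an independent Brownian motion, and let $q(t)=\mathbb E|\mathbb E[Z\mid Z_t]|^2$. Then

$$\mathrm{KL}(Z_t\,\|\,W_t)=\frac12\int_0^tq(v)\,\mathrm dv,\qquad q(t)=|\mathbb EZ|^2+\int_0^t\mathbb E\|\operatorname{Cov}(Z\mid Z_v)\|_F^2\,\mathrm dv,$$

where KL is the relative entropy between the laws and $\|\cdot\|_F$ is the Frobenius norm (Guo, Shamai, and Verdú (2005), Payaró and Palomar (2009)). In particular, $q$ is nondecreasing and

$$\mathrm{KL}(Z_t\,\|\,W_t)\le\frac t2|\mathbb EZ|^2+\frac{t^2}4\mathbb E|Z|^4.\tag{13}$$

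Let $\mathbb Q$ be the law of all variables in the algorithm when its input $y$ is drawn from $\phi$. Under $\mathbb Q$ the increments $y_j-y_{j-1}$ are IID $N(0,\mathbb I_k/m)$, and each is independent of everything generated up to and including $x_j^1,\dots,x_j^n$. Put $w=w_1\cdots w_m$ and define $\mathrm d\mathbb P=w\,\mathrm d\mathbb Q$.[^3]

Multiplying the probability of selecting $i$ at stage $j$ by $w_j$ gives $n^{-1}\lambda_{1/m}(y_j-y_{j-1},x_j^i)$. Hence $\mathbb P$ is the probability law under which each stage runs as follows. The chain is generated as before, $x_j$ is chosen *uniformly* from its $n$ states, and $y_j-y_{j-1}$ is drawn from $N(F(x_j)/m,\mathbb I_k/m)$.

Under $\mathbb P$, the pair $(x_j,y_j)$ has the law of $(\xi,Y_{j/m})$. This is clear for $j=0$. If it holds for $j-1$, invariance of the Metropolis kernel shows that $(x_j,y_{j-1})$ has the law of $(\xi,Y_{(j-1)/m})$, and adding the increment proves it for $j$. In particular $y=y_m$ has density $\psi$ under $\mathbb P$. Thus $\mathbb E_{\mathbb Q}[w\mid y]=\psi(y)/\phi(y)$, which is unbiasedness.

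Let $\mathrm d\mathbb P'=(\psi/\phi)(y)\,\mathrm d\mathbb Q$. This is the law of the algorithm run at $y\sim\psi$, and

$$\mathbb E\|\hat\psi-\psi\|_1=\mathbb E_{\mathbb Q}|w-\psi(y)/\phi(y)|=2\,\mathrm{TV}(\mathbb P,\mathbb P').$$

The last assertion of the theorem follows. By Pinsker's inequality, the square of the left side is at most twice

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=\sum_{j=1}^m\mathbb E_{\mathbb P}\log w_j-\mathrm{KL}(\psi\,\|\,\phi).\tag{14}$$

Given the variables up to and including $x_j^1,\dots,x_j^n$, the $\mathbb P$-expectation of $\log w_j$ is $\mathrm{KL}(Z_{1/m}\|W_{1/m})$, with $Z$ uniform on the points $F(x_j^i)$. Let $\bar F_j$ be the average of these points, and now let $q$ refer to $Z=F(\xi)$. The chain is in equilibrium under $\mathbb P$, so $\mathbb E_{\mathbb P}|\bar F_j|^2=q((j-1)/m)+\mathcal V((j-1)/m)$. By (13),

$$\mathbb E_{\mathbb P}\log w_j\le\frac{q((j-1)/m)+\mathcal V((j-1)/m)}{2m}+\frac{\mathbb E|F(\xi)|^4}{4m^2}.$$

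Since $q$ is nondecreasing, $\mathrm{KL}(\psi\|\phi)\ge(2m)^{-1}\sum_{j=0}^{m-1}q(j/m)$. The terms in $q$ cancel in (14), and (7) follows. *Q.E.D.*

### *Three Lemmas*

Assume (8). Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2$ of the law of $(\xi,Y)$, with the sum of squares norm for arrays. A function of $(x,y)$ is also a function of $(x,u)$, where $u=y-F(x)$. In the variables $(x,u)$ the law is standard normal.

Let $D$ be the weak gradient in $x$ *at fixed $y$*, defined on all $\Phi\in L_2$ with $D\Phi\in L_2$. The joint density is positive and continuous. Hence $D$ is closed, and truncation and mollification show that smooth compactly supported functions of $(x,y)$ form a core. On this core, in the variables $(x,u)$,

$$D=\nabla_x-F'(x)^\top\nabla_u.$$

Let $H_i$ project onto Hermite degree $i$ in $u$, and define $H_{\le J}$ and $H_{>J}$ accordingly. The operator $\nabla_uH_i$ has norm $\sqrt i$. It follows by closure that $H_i$ preserves the domain of $D$, that $H_i\Phi$ has a square integrable gradient in $(x,u)$ for $\Phi$ in that domain, and that

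$$H_iD\Phi=\nabla_xH_i\Phi-F'^\top\nabla_uH_{i+1}\Phi.\tag{15}$$

In all three lemmas, $J\ge1$ is an integer and

$$60L^2J\eta\le1,\qquad\tau:=\frac{\sqrt{J+1}}{4L}.\tag{16}$$

LEMMA 1: *If $\Phi$ is in the domain of $D$ and $H_{>J}\Phi=0$, then $\|\Phi-\mathbb E[\Phi\mid Y]\|\le12\|D\Phi\|$.*

PROOF: We approximate $\Phi$ by a polynomial in $Y$.[^4] Put

$$S=\mathbb I_k+BB^\top,\qquad R=S^{-1/2}[B,\ \mathbb I_k],\qquad\partial=S^{1/2}\nabla_u.$$

Since $RR^\top=\mathbb I_k$, the vector $V=R(\xi,U)$ is standard normal in $\mathbb R^k$. Let $\Pi_q$ project onto polynomials in $V$ of degree at most $q$, with $\Pi_{-1}=0$. Let $\nabla$ be the full gradient in $(x,u)$. For any $\Psi\in L_2$ with $\nabla\Psi\in L_2$, and any $q\ge0$,

$$\begin{aligned}\|\Pi_{q-1}R\nabla\Psi\|&\le\sqrt q\,\|\Pi_q\Psi\|,\\ \|(I-\Pi_q)\Psi\|^2&\le\|(I-R^\top R)\nabla\Psi\|^2+\frac{\|(I-\Pi_{q-1})R\nabla\Psi\|^2}{q+1}.\end{aligned}\tag{17}$$

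Both inequalities follow term by term from the Hermite expansion in $V$ and the coordinates orthogonal to $V$.

Define $K$ by $K+1=\lceil9L^2J\rceil$. Then $K+1-J\ge8L^2J$ and $\eta(K+1)\le1/6$. Suppose for the moment that $P$ is a polynomial of degree at most $K$ such that $\Psi:=\Phi-P(Y)$ satisfies $\Pi_K\Psi=0$. Set $\Psi_j=\partial^j\Psi$ and

$$b_j=\|\Psi_j\|,\qquad l_j=\|\Pi_{K-j}\Psi_j\|,\qquad h_j=\|(I-\Pi_{K-j})\Psi_j\|,\qquad e_j=\|\partial^jD\Phi\|.$$

We have $l_0=0$. We also have $\Psi_{K+1}=0$, because $\Psi$ has degree at most $K$ in $u$.

The operator $D$ commutes with $\partial$ and annihilates $P(Y)$, so $D\Psi_j=\partial^jD\Phi$. Therefore

$$\nabla\Psi_j=R^\top\Psi_{j+1}+\big(\partial^jD\Phi+(F'-B)^\top\nabla_u\Psi_j,\ 0\big).$$

Since $S\succeq\mathbb I_k$, the last term has norm at most $r_j:=e_j+\eta b_{j+1}$. Applying (17) with $q=K-j$ gives, for $0\le j\le K$,

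$$l_{j+1}\le\sqrt{K-j}\;l_j+r_j,\qquad h_j^2\le r_j^2+\frac{(h_{j+1}+r_j)^2}{K-j+1}.\tag{18}$$

To solve these recursions, let $c_0=1$ and $c_{j+1}=c_j/\sqrt{K-j+1}$, and put

$$b=\max_jc_jb_j,\qquad e=\sum_jc_je_j,\qquad\beta=e+\eta(K+1)b.$$

Then $c_{j+1}r_j\le c_je_j+\eta b$ and $c_jr_j\le c_je_j+\eta\sqrt{K+1}\,b$. Hence

$$\sum_{j=0}^Kc_{j+1}r_j\le\beta,\qquad\Big(\sum_{j=0}^Kc_j^2r_j^2\Big)^{1/2}\le\beta.$$

Forward induction on the first part of (18) gives $c_jl_j\le\beta$. Backward induction on the second part, using the triangle inequality in $\mathbb R^2$, gives

$$c_jh_j\le\sum_{i=j}^Kc_{i+1}r_i+\Big(\sum_{i=j}^Kc_i^2r_i^2\Big)^{1/2}\le2\beta.$$

Thus $b\le3\beta\le3e+b/2$, and so $b\le6e$.

Now $D\Phi$ has degree at most $J$ in $u$, and $\|S\|\le2L^2$. Hence $e_j\le(2L^2J)^{j/2}\|D\Phi\|$ for $j\le J$, and $e_j=0$ for $j>J$. Also $c_j\le(8L^2J)^{-j/2}$ for $j\le J$. Therefore $e\le2\|D\Phi\|$ and

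$$\|\Phi-P(Y)\|=b_0\le12\|D\Phi\|.\tag{19}$$

It remains to show that $P$ exists. Taking $\Phi=0$ in (19) shows that $P\mapsto\Pi_K[P(Y)]$ is injective on polynomials of degree at most $K$. This is a linear map between spaces of the same finite dimension, so it is onto. The lemma now follows from (19). *Q.E.D.*

LEMMA 2: *Let $\chi$ be a function of $\xi$ alone with $\|\chi\|\le1$, and let $f=\chi-\mathbb E[\chi\mid Y]$. For every $h$ in the domain of $D$,*

$$|\langle f,h\rangle|\le\sqrt\tau\,\|Dh\|+\delta\|h\|,\qquad\delta:=CL^2e^{-\tau/288}.$$

PROOF: Let $\Phi_t=e^{-tD^*D}\chi$ and $f_t=e^{-tD^*D}f$. The semigroup is self-adjoint and fixes functions of $Y$, so $f_t=\Phi_t-\mathbb E[\Phi_t\mid Y]$.

We first bound the high degree part of $\Phi_t$ by the exponential weight method of Davies (1987). Put $\theta=1/(2L\sqrt{J+1})$ and $\omega_i=\exp(\theta\min\{i,J+1\})$. The operator $\Omega=\sum_i\omega_iH_i$ is a multiple of the identity plus finitely many of the $H_i$, so it preserves the domain of $D$. For $t>0$ let

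$$a_i=\nabla_xH_i\Omega\Phi_t,\qquad b_i=F'^\top\nabla_uH_{i+1}\Omega\Phi_t,\qquad\theta_i=\theta\,\mathbf 1\{i\le J\}.$$

By (15),

$$\langle H_iD\Phi_t,H_iD\Omega^2\Phi_t\rangle=\langle a_i-e^{-\theta_i}b_i,\ a_i-e^{\theta_i}b_i\rangle\ge-\sinh^2(\theta_i)\|b_i\|^2.$$

Since $\sinh\theta\le2\theta$ and $\sum_{i\le J}\|b_i\|^2\le L^2(J+1)\|\Omega\Phi_t\|^2$,

$$\frac{\mathrm d}{\mathrm dt}\|\Omega\Phi_t\|^2=-2\langle D\Phi_t,D\Omega^2\Phi_t\rangle\le2\|\Omega\Phi_t\|^2.$$

We have $\Omega\chi=\chi$ and $\theta(J+1)=2\tau$. It follows that $\|H_{>J}\Phi_t\|\le e^{t-2\tau}\le e^{-\tau}$ for $t\le\tau$.

Next, (15) gives $DH_{\le J}\Phi_t=H_{\le J}D\Phi_t+F'^\top\nabla_uH_{J+1}\Phi_t$. Applying Lemma 1 to $H_{\le J}\Phi_t$, we obtain

$$\|f_t\|\le12\|Df_t\|+\gamma\quad(0<t\le\tau),\qquad\gamma:=(1+48L^2\tau)e^{-\tau}.$$

Consequently

$$\frac{\mathrm d}{\mathrm dt}\|f_t\|^2=-2\|Df_t\|^2\le-\frac{\|f_t\|^2-2\gamma^2}{144},$$

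and $\|f_\tau\|^2\le e^{-\tau/144}+2\gamma^2\le\delta^2$. To finish, write

$$\langle f,h\rangle=\langle f_\tau,h\rangle+\int_0^\tau\langle Df_t,Dh\rangle\,\mathrm dt,$$

and use the Cauchy–Schwarz inequality with $\int_0^\tau\|Df_t\|^2\,\mathrm dt\le1/2$. *Q.E.D.*

LEMMA 3: *Let $r\ge d+k$ and $s=1/(32Lr)$. Let $x^1,\dots,x^n$ be Metropolis steps for the law of $\xi$ given $Y$, started at $\xi$. For every real function $\chi$ with $\operatorname{Lip}(\chi)\le L$,*

$$v:=\mathbb E\Big(\frac1n\sum_{i=1}^n\chi(x^i)-\mathbb E[\chi(\xi)\mid Y]\Big)^2\le CL^2\Big(\frac{\tau}{ns^2}+\frac{\sqrt\tau\,e^{-r/2}}s+\delta^2\Big).$$

PROOF: Center $\chi$ and let $f=\chi-\mathbb E[\chi\mid Y]$. The Gaussian Poincaré and concentration inequalities give $\|f\|\le\|\chi\|\le L$ and $\|f\|_4\le CL$. In particular $v\le L^2$. We may therefore assume that $\delta\le1$, which forces $\tau\ge1$ if the constant in $\delta$ is at least $2$.

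The Metropolis operator $Q$, acting on $x$ at fixed $y$, is self-adjoint on $L_2$ and is a contraction on $L_2$ and $L_4$. Let

$$\sigma(z)=n^{-2}\sum_{i,j=1}^nz^{|i-j|},\qquad h=\sigma(Q)f.$$

On $[-1,1]$ we have $0\le\sigma\le1$. Summing each row as two geometric series gives $(1-z)\sigma(z)\le4/n$. Hence

$$v=\langle f,h\rangle,\qquad\|h\|^2\le v,\qquad\langle h,(I-Q)h\rangle\le4v/n,\qquad\|h\|_4\le CL.$$

Let $\xi+s\zeta$ be the proposal, with $\zeta$ standard normal, and let $\alpha$ be its acceptance probability. Up to a function of $y$, the negative log target is half the squared length of $(x,y-F(x))$. The proposal moves this vector by at most $2Ls|\zeta|$. With probability at least $1-2e^{-2r}$, both $|(\xi,U)|$ and $|\zeta|$ are at most $3\sqrt r$. On that event the negative log target rises by at most $9/16+9/512<\log2$. Thus $\Pr\{\alpha<1/2\}\le2e^{-2r}$.

Let $\bar h$ be $h$ truncated to $[-M,M]$, where $M=Le^{r/2}$. Then $\|h-\bar h\|\le\|h\|_4^2/M\le CLe^{-r/2}$. We have

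$$\langle h,(I-Q)h\rangle=\tfrac12\mathbb E\big[\alpha\,(h(\xi+s\zeta,Y)-h(\xi,Y))^2\big].$$

Splitting according to whether $\alpha\ge1/2$ therefore gives

$$\Delta^2:=\mathbb E\big(\bar h(\xi+s\zeta,Y)-\bar h(\xi,Y)\big)^2\le16v/n+8L^2e^{-r}.$$

The function $\tilde h(x,y)=\mathbb E\,\bar h(x+s\zeta,y)$ is bounded and smooth in $x$, with

$$D\tilde h(x,y)=s^{-1}\mathbb E\big[\zeta\,(\bar h(x+s\zeta,y)-\bar h(x,y))\big].$$

Jensen's and Bessel's inequalities give $\|\tilde h-\bar h\|\le\Delta$ and $\|D\tilde h\|\le\Delta/s$. By Lemma 2,

$$v\le L\|h-\tilde h\|+L\sqrt\tau\,\|D\tilde h\|+L\delta\|\tilde h\|\le\frac{CL\sqrt\tau}s\big(\sqrt{v/n}+Le^{-r/2}\big)+L\delta\sqrt v.$$

Solving this inequality for $v$ proves the lemma. *Q.E.D.*

### *Proof of Theorem 2*

If $60L^2\eta>1$, then (10) holds for a suitable $C$, because unbiasedness bounds the error by $2$. Otherwise let $J$ be the largest integer that satisfies (16) and does not exceed $J_0:=\lceil C_1L^2\ell^2\rceil$. Here $C_1\ge1$ is a universal constant, to be fixed before $C_0$.

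For $t\in(0,1]$, observing $Y_t$ is equivalent to observing $\sqrt tF(\xi)+U$. The map $\sqrt tF$ satisfies (8) with $B$ replaced by $\sqrt tB$. The case $t=0$ corresponds to the zero map. Applying Lemma 3 to that model, with each coordinate of $F$ in the role of $\chi$, gives

$$\mathcal V(t)\le CkL^2\Big(\frac{\tau L^2r^2}n+\sqrt\tau\,Lre^{-r/2}\Big)+CkL^6e^{-\tau/144}.\tag{20}$$

If $J=J_0$, then $\tau\ge\sqrt{C_1}\,\ell/4$, and the last term is at most $\varepsilon^2/4$ once $C_1$ is large. If $J<J_0$, then $J+1>1/(60L^2\eta)$, so that $\tau\ge1/(32L^2\sqrt\eta)$.

In either case $\tau\le\sqrt{C_1}\,\ell$. For large $C_0$, the choices in (9) make the first term of (20) at most $\varepsilon^2/4$. They also give

$$\frac{\mathbb E|F(\xi)|^4}{2m}\le\frac{3L^4d^2}{2m}\le\frac{\varepsilon^2}4.$$

Substituting into (7) and taking square roots yields (10). *Q.E.D.*

### *Proofs of Theorem 3 and Corollary 1*

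For small $c$ the hypotheses imply $\kappa\eta\le1/2$. Stack the states and the shocks over $t=1,\dots,T$ into vectors $X$ and $u$. Then $X=\mathcal A(u+\mathcal G(X))$, where

$$(\mathcal Au)_t=\sum_{j=0}^{t-1}A^ju_{t-j},\qquad\mathcal G(X)_t=g(X_{t-1}).$$

Since $\|\mathcal A\|\le\kappa$ and $\operatorname{Lip}(\mathcal G)\le\eta$, the map $u\mapsto X$ satisfies

$$\operatorname{Lip}(X)\le2\kappa,\qquad\operatorname{Lip}(X-\mathcal A)\le2\kappa^2\eta.\tag{21}$$

Let $F(u_1,\dots,u_{T-1})$ be the value of $X_T$ when $u_T=0$. By (21), condition (8) holds with $d=k(T-1)$, with $L=2\kappa$, and with $2\kappa^2\eta$ in place of $\eta$. The last term of (10) is at most $C\kappa^3\sqrt k\exp\{-c'/(\kappa^3\sqrt\eta)\}$ for a universal $c'$. This is at most $\varepsilon/4$ when the constant in (11) is small. Part (i) follows.

For part (ii), define $|x|_*=\sum_{j\ge0}|A^jx|$. Then $|x|\le|x|_*\le\kappa|x|$ and $|Ax|_*=|x|_*-|x|$. Therefore

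$$|\mu(x)-\mu(x')|_*\le|x-x'|_*-(1-\kappa\eta)|x-x'|\le\Big(1-\frac1{2\kappa}\Big)|x-x'|_*.$$

So the chain has a unique stationary law, and a stationary version $(X_t^*)$ satisfies $\mathbb E|X_0^*|_*\le2\kappa^2\sqrt k$. Drive $(X_t)$ and $(X_t^*)$ with the same shocks. Since $\|\phi(\cdot-a)-\phi(\cdot-a')\|_1\le|a-a'|$,

$$\|\psi_T-\psi_\infty\|_1\le\mathbb E|\mu(X_{T-1})-\mu(X^*_{T-1})|\le2\kappa^2\sqrt k\,e^{-T/(2\kappa)}\le\varepsilon/2.$$

For the corollary, take $\xi=(U_1,\dots,U_T)$ and $F(\xi)=(HX_t+h(X_t))_{t\le T}$, which has dimension $pT$. By (21), condition (8) holds with $L=3\kappa^2$ and with $4\kappa^3\eta$ in place of $\eta$. Theorem 2 gives the error bound. The state path generated by the shocks $x_m$ is the required draw, by the last assertion of Theorem 1. *Q.E.D.*

### *Proof of Theorem 4*

Let $I_e$ be the set of inputs read by output $e$ of $\Gamma_N$. For a large constant $b$, depending only on $\nu$, define on $\mathbb R^N$

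$$\alpha_e(x)=\prod_{i\in I_e}\min\{1,b^3|x_i|\},\qquad F_e(x)=b\,\alpha_e(x)\,\Gamma_{N,e}(\operatorname{sgn}x)\qquad(e=1,\dots,2N).$$

Each $F_e$ is continuous, because it vanishes wherever a relevant sign changes. The Jacobian of $F$ has at most $\nu$ nonzero entries in each row and column, each bounded by $b^4$. Hence $\operatorname{Lip}(F)\le\nu b^4$. Let $\psi$ be the density of $F(\xi)+U$.

Given an integer $p\ge2$ and $a\ge0$, take the state $(x^1,\dots,x^p,z)\in(\mathbb R^N)^p\times\mathbb R^{2N}$ and the drift

$$\mu(x^1,\dots,x^p,z)=\big(0,\ ax^1,\dots,ax^{p-1},\ F(x^p/\sigma)\big),\qquad\sigma^2=\sum_{j=0}^{p-1}a^{2j}.$$

The first $p$ blocks define $A$ and the last defines $g$, so $\operatorname{Lip}(g)\le\nu b^4/\sigma$. For class (i), take $p=2$ and $a=\kappa-1$. Then $\sum_j\|A^j\|=\kappa$ and $\sigma\ge\kappa/\sqrt2$. For class (ii), take $a=1-1/p$ with $p$ large. Then $\sigma\ge\sqrt p/3$ and $\operatorname{Lip}(\mu)\le\max\{a,\operatorname{Lip}(g)\}=a$.

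After $p+1$ periods the chain is stationary, and its blocks depend on disjoint sets of shocks. So $\psi_\infty(x,z)=\pi(x)\psi(z)$, where $\pi$ is an explicit Gaussian density. Suppose an algorithm as in the theorem exists. Evaluate it at $(x,z)$ with $x\sim\pi$, take the positive part, and divide by $\pi(x)$. This gives a polynomial time estimate $\hat\psi\ge0$ with $\int\mathbb E|\hat\psi-\psi|\le1/20$.

We use $\hat\psi$ to test a string $v\in\{-1,1\}^{2N}$. Draw $\xi$ and $U$, and set $\alpha_e=\alpha_e(\xi)$ and $Y_e=b\alpha_ev_e+U_e$. Accept if $\hat\psi(Y)\ge10\,q(Y)$, where

$$q(y)=\prod_{e=1}^{2N}\tfrac12\big[\phi(y_e-b\alpha_e)+\phi(y_e+b\alpha_e)\big].$$

If $v$ is uniform, then $Y$ has density $q$ given $\alpha$. By Markov's inequality, the test accepts with probability at most $\int\mathbb E\hat\psi/10\le0.105$.

Now let $v=\Gamma_N(\text{uniform})$. Gaussian signs are independent of magnitudes, so $Y\sim\psi$. Hence $\hat\psi(Y)\ge\psi(Y)/2$ with probability at least $0.9$. We compare $\psi(Y)$ with $q(Y)$, using $\Pr\{\alpha_e<1\}\le\nu b^{-3}$.

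First, $\mathbb E|Y-bv-U|^2\le2N\nu/b$. For large $b$ and $N$, it follows that $|Y-bv|\le1.1\sqrt{2N}$ with probability at least $0.95$. There are at most $2^N$ possible centers $bv$, and the balls of this radius around them have total volume at most $(2.42\cdot2\pi e)^N$. Therefore

$$\psi(Y)\ge(3\cdot2\pi e)^{-N}\quad\text{with probability at least }0.95-o(1).$$

Second,

$$q(Y)=4^{-N}\phi(U)\prod_{e}\big(1+\exp\{-2b\alpha_e(b\alpha_e+v_eU_e)\}\big).$$

Since $\log(1+x)\le\sqrt x$, the logarithm of the product has mean at most $2N(e^{-b^2/2}+\nu b^{-3})$. It is nonnegative, so for large $b$ the product is at most $1.1^N$ with probability at least $0.95$. Also $\phi(U)\le1.1^N(2\pi e)^{-N}$ with probability tending to one. Therefore

$$q(Y)\le(3.3\cdot2\pi e)^{-N}\quad\text{with probability at least }0.95-o(1).$$

The test thus accepts with probability at least $0.8-o(1)$. Carrying it out with polynomially many digits affects these bounds by $o(1)$. Its advantage exceeds $1/2$ for all large $N$, contradicting Assumption G. *Q.E.D.*

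## REFERENCES

ANDRIEU, C., A. DOUCET, AND R. HOLENSTEIN (2010): "Particle Markov Chain Monte Carlo Methods," *Journal of the Royal Statistical Society, Series B*, 72, 269–342.

APPLEBAUM, B., Y. ISHAI, AND E. KUSHILEVITZ (2008): "On Pseudorandom Generators with Linear Stretch in NC⁰," *Computational Complexity*, 17, 38–69.

——— (2009): "Cryptography with Constant Input Locality," *Journal of Cryptology*, 22, 429–469.

AZAÏS, R., B. HENRY, AND H. PÉCHOUX (2026): "Mean Squared Error Reduction of (Plug-in) Look-Ahead Estimators for Markov Chains," arXiv:2610.04069.

BIZEUL, P., AND B. KLARTAG (2026): "Gaussian-Rate Polynomial Approximation for Strongly Log-Concave Measures," arXiv:2612.44755.

BRAUN, R. A., H. LI, AND J. STACHURSKI (2012): "Generalized Look-Ahead Methods for Computing Stationary Densities," *Mathematics of Operations Research*, 37, 489–500.

DAU, H.-D., AND N. CHOPIN (2022): "Waste-Free Sequential Monte Carlo," *Journal of the Royal Statistical Society, Series B*, 84, 114–148.

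DAVIES, E., H. LEE, J. S. SANDHU, AND J. SHI (2026): "Weak Poincaré Inequalities via Approximate Stochastic Localization: Application to Sampling the Sherrington–Kirkpatrick Model," arXiv:2607.08160.

DAVIES, E. B. (1987): "Explicit Constants for Gaussian Upper Bounds on Heat Kernels," *American Journal of Mathematics*, 109, 319–333.

EL ALAOUI, A., A. MONTANARI, AND M. SELLKE (2022): "Sampling from the Sherrington–Kirkpatrick Gibbs Measure via Algorithmic Stochastic Localization," arXiv:2203.05093.

ELDAN, R. (2013): "Thin Shell Implies Spectral Gap up to Polylog via a Stochastic Localization Scheme," *Geometric and Functional Analysis*, 23, 532–569.

GLYNN, P. W., AND S. G. HENDERSON (2001): "Computing Densities for Markov Chains via Simulation," *Mathematics of Operations Research*, 26, 375–400.

GUO, D., S. SHAMAI, AND S. VERDÚ (2005): "Mutual Information and Minimum Mean-Square Error in Gaussian Channels," *IEEE Transactions on Information Theory*, 51, 1261–1282.

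GUPTA, S., A. JALAL, A. PARULEKAR, E. PRICE, AND Z. XUN (2024): "Diffusion Posterior Sampling Is Computationally Intractable," *Proceedings of the 41st International Conference on Machine Learning*.

HUANG, B., S. MOHANTY, A. RAJARAMAN, AND D. X. WU (2024): "Weak Poincaré Inequalities, Simulated Annealing, and Sampling from Spherical Spin Glasses," arXiv:2411.09075.

LOVÁSZ, L., AND S. VEMPALA (2006): "Fast Algorithms for Logconcave Functions: Sampling, Rounding, Integration and Optimization," *Proceedings of the 47th IEEE Symposium on Foundations of Computer Science*, 57–68.

NEAL, R. M. (2001): "Annealed Importance Sampling," *Statistics and Computing*, 11, 125–139.

NICKL, R., AND S. WANG (2024): "On Polynomial-Time Computation of High-Dimensional Posterior Measures by Langevin-Type Algorithms," *Journal of the European Mathematical Society*, 26, 1031–1112.

PAYARÓ, M., AND D. P. PALOMAR (2009): "Hessian and Concavity of Mutual Information, Differential Entropy, and Entropy Power in Linear Vector Gaussian Channels," *IEEE Transactions on Information Theory*, 55, 3613–3628.

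REBESCHINI, P., AND R. VAN HANDEL (2015): "Can Local Particle Filters Beat the Curse of Dimensionality?" *Annals of Applied Probability*, 25, 2809–2866.

STACHURSKI, J., AND V. MARTIN (2008): "Computing the Distributions of Economic Models via Simulation," *Econometrica*, 76, 443–450.

XUN, Z., S. GUPTA, AND E. PRICE (2025): "Posterior Sampling by Combining Diffusion Models with Annealed Langevin Dynamics," arXiv:2510.26324.

[^1]: Here $\psi_\infty=N(0,\frac43\mathbb I_k)$, and $\int\sqrt{\phi(y-z)\psi_\infty(y)}\,\mathrm dy\le(48/49)^{k/4}$ for every $z$. To obtain (2), use $\|q-\psi_\infty\|_1\ge2-2\int\sqrt{q\psi_\infty}$ for the mixture $q$, subadditivity of the square root, and $\sum_i\sqrt{a_i}\le\sqrt n$.

[^2]: Gupta et al. (2024) used one-way functions to show that posterior sampling can be hard for priors that are easy to sample. The additional point here is that the hard model has Gaussian shocks and dimension-free Lipschitz constants.

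[^3]: Changes of measure on the space of all simulated variables are familiar from Andrieu, Doucet, and Holenstein (2010).

[^4]: Bizeul and Klartag (2026) proved dimension-free polynomial approximation for strongly log-concave measures. The laws here need not be log-concave, and our argument is different.
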